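# Universal Portfolios with Side Information: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Cover and Ordentlich on universal portfolios with side information. For $m$ stocks and $k$ states, the theorem bounds the shortfall in growth rate of the Dirichlet$(1/2,\ldots,1/2)$ weighted universal portfolio, against the best state-constant rebalanced portfolio, by $(d/(2n))\log(n+1)+(k/n)\log 2$, where $d=k(m-1)$.

The proof has two steps. The Cauchy–Schwarz inequality bounds the wealth of any portfolio from below in terms of the best wealth and a weighted sum of reciprocals. One classical integral then shows that the distribution of this sum does not depend on the weights. This gives the exact worst case constant, for every $n$ and every market, with no reduction to data compression and no optimization over types.

**Keywords:** Universal investment, side information, Dirichlet distribution, stable distribution.

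## 1 Introduction

We revisit the performance guarantee of Cover's universal portfolio [1], which spreads its initial wealth over all constant rebalanced portfolios according to a probability measure $\mu$. Let $\hat S_n$ be its wealth after $n$ days in a market of $m$ stocks, and let $S_n^*$ be the wealth of the best constant rebalanced portfolio for those days. Cover and Ordentlich [2] proved that when $\mu$ is the Dirichlet$(1/2,\ldots,1/2)$ distribution,

$$\frac{S_n^*}{\hat S_n}\le\frac{\Gamma(\frac12)\Gamma(n+\frac m2)}{\Gamma(\frac m2)\Gamma(n+\frac12)}\le 2(n+1)^{\frac{m-1}{2}}$$

in every market. For uniform $\mu$ they obtained the bound $\binom{n+m-1}{m-1}$, whose order in $n$ is twice as large. Their theorem on side information follows by multiplying these bounds over the states.

The uniform case already has a very simple proof, due to Blum and Kalai [3]. They observe that every portfolio in a small copy of the simplex around the best portfolio earns almost as much as the best. That argument yields the exponent $m-1$. The difficulty of the theorem lies in the exponent $(m-1)/2$ and its constant.

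The earlier proofs of this sharper bound that are known to us all pass through data compression, in three stages. First, both wealths are expanded into $m^n$ terms and compared term by term. Second, for each type of term, the likelihood is maximized and the Dirichlet integral is evaluated. This produces the pointwise redundancy of the Krichevsky–Trofimov code [4]. Third, the worst type is identified. In [2] this is done by an exchange argument for a product of ratios involving Gamma functions, and the coding literature has a combinatorial alternative that matches the factors of two products [5, 6]. The term by term reduction remains the starting point of recent accounts [7, 8].

The proof given here needs none of these stages. Let $S_n(\mathbf b)$ be the wealth of the constant rebalanced portfolio $\mathbf b$, and let $\mathbf b^*$ maximize it. One use of the Cauchy–Schwarz inequality gives

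$$S_n(\mathbf b)\ge S_n^*\Big(\sum_{j=1}^m \frac{(b_j^*)^2}{b_j}\Big)^{-n}.$$

Under the Dirichlet$(1/2,\ldots,1/2)$ distribution, the mean of the last factor is the same for every $\mathbf b^*$. Taking $\mathbf b^*$ to be a vertex shows that this mean is $\int b_1^n\,d\mu$, which is the reciprocal of the constant above.

The invariance used here is known. It is Lévy's stability of the reciprocal of a Gamma$(1/2)$ variable [9], and we include its classical proof. Liu [10] recently stated it for the Dirichlet distribution, as a case of a general identity related to a theorem of Pillai and Meng [11]. The plan of bounding $S_n(\mathbf b)/S_n^*$ pointwise and then integrating is that of Blum and Kalai, and our treatment of uniform $\mu$ is their argument in other coordinates. What we believe to be new is the pairing of the Cauchy–Schwarz bound with stability, which carries their plan through for the Dirichlet$(1/2,\ldots,1/2)$ weighting without loss in the constant.

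Sections 2 and 3 fix notation and recall the definitions. Section 4 states and proves the theorems, and Section 5 follows the argument through a two-stock example.

## 2 Preliminaries

A market is a sequence $\mathbf x^n=(\mathbf x_1,\ldots,\mathbf x_n)$ of vectors in $\mathbb R_+^m$, where $x_{ij}\ge 0$ is the factor by which stock $j$ changes on day $i$. For $\mathbf v\in\mathbb R_+^m$ write $|\mathbf v|=\sum_j v_j$. A portfolio is a point of the simplex $\mathcal B=\{\mathbf b\in\mathbb R_+^m:|\mathbf b|=1\}$, and holding $\mathbf b$ on day $i$ multiplies wealth by $\mathbf b^t\mathbf x_i$.

If some $\mathbf x_i$ is the zero vector, then every strategy is ruined, and the bounds below are trivial under the convention $0/0=0$ of [2]. We set this case aside and make no other assumption on the market.

### 2.1 Constant rebalanced portfolios

For every $\mathbf v\in\mathbb R_+^m$, whether or not it is a portfolio, define

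$$S_n(\mathbf v)=\prod_{i=1}^n\mathbf v^t\mathbf x_i,\qquad S_0(\mathbf v)=1. \tag{1}$$

For $\mathbf b\in\mathcal B$, this is the wealth earned by holding $\mathbf b$ every day. Let $\mathbf b^*$ maximize $S_n$ on $\mathcal B$, and put $S_n^*=S_n^*(\mathbf x^n)=S_n(\mathbf b^*)>0$.

The function $S_n$ is nondecreasing in each coordinate and homogeneous of degree $n$. In particular, for every nonzero $\mathbf w\in\mathbb R_+^m$,

$$S_n(\mathbf w)=|\mathbf w|^n\,S_n(\mathbf w/|\mathbf w|)\le|\mathbf w|^nS_n^*. \tag{2}$$

### 2.2 State-constant rebalanced portfolios

Suppose that a state $y_i\in\{1,\ldots,k\}$ is announced before trading on day $i$. The sequence $y^n$ is arbitrary. Let $\mathbf x^{(r)}$ be the subsequence of $\mathbf x^n$ formed by the days with $y_i=r$, and let $n_r$ be its length.

A state-constant rebalanced portfolio fixes $\mathbf b(1),\ldots,\mathbf b(k)\in\mathcal B$ and holds $\mathbf b(y_i)$ on day $i$. The $k$ portfolios can be optimized separately, so the best wealth in this class is

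$$S_n^*(\mathbf x^n|y^n)=\max_{\mathbf b(\cdot)}\prod_{i=1}^n\mathbf b(y_i)^t\mathbf x_i=\prod_{r=1}^kS_{n_r}^*(\mathbf x^{(r)}). \tag{3}$$

## 3 Universal portfolios

The following two strategies come from [1, 2]. Throughout, $\mu$ is the Dirichlet$(\alpha,\ldots,\alpha)$ distribution, whose density on $\mathcal B$ is proportional to $\prod_j b_j^{\alpha-1}$. We need $\alpha=1$, the uniform distribution, and $\alpha=1/2$.

**Definition 1 (Universal portfolio)** *On day $i$, the $\mu$-weighted universal portfolio holds*

$$\hat{\mathbf b}_i=\frac{\int_{\mathcal B}\mathbf b\,S_{i-1}(\mathbf b)\,d\mu(\mathbf b)}{\int_{\mathcal B}S_{i-1}(\mathbf b)\,d\mu(\mathbf b)}.$$

Its return on day $i$ is $\hat{\mathbf b}_i^t\mathbf x_i=\int S_i\,d\mu\big/\int S_{i-1}\,d\mu$. Multiplying over $i$ gives its wealth,

$$\hat S_n=\hat S_n(\mathbf x^n)=\int_{\mathcal B}S_n(\mathbf b)\,d\mu(\mathbf b). \tag{4}$$

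**Definition 2 (Universal portfolio with side information)** *On day $i$, the $\mu$-weighted universal portfolio with side information applies Definition 1 to the earlier days whose state was $y_i$.*

Its wealth is therefore

$$\hat S_n(\mathbf x^n|y^n)=\prod_{r=1}^k\hat S_{n_r}(\mathbf x^{(r)}). \tag{5}$$

We rewrite (4) using the standard construction of the Dirichlet distribution. Let $\mathbf G=(G_1,\ldots,G_m)$ have independent Gamma$(\alpha)$ coordinates, each with density $g^{\alpha-1}e^{-g}/\Gamma(\alpha)$ on $g>0$. The substitution $\mathbf g=\rho\mathbf b$, with $\rho>0$ and $\mathbf b\in\mathcal B$, has Jacobian $\rho^{m-1}$ and turns the joint density into a multiple of $\rho^{m\alpha-1}e^{-\rho}\prod_jb_j^{\alpha-1}$. Thus $|\mathbf G|$ is Gamma$(m\alpha)$, the portfolio $\mathbf G/|\mathbf G|$ has distribution $\mu$, and the two are independent.

The $n$th moment of a Gamma$(\beta)$ variable is

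$$(\beta)_n=\frac{\Gamma(\beta+n)}{\Gamma(\beta)}=\beta(\beta+1)\cdots(\beta+n-1).$$

Taking expectations in $S_n(\mathbf G)=|\mathbf G|^nS_n(\mathbf G/|\mathbf G|)$ now gives

$$E\,S_n(\mathbf G)=(m\alpha)_n\,\hat S_n. \tag{6}$$

Here and below the market is fixed, and only $\mathbf G$ is random.

## 4 Main theorems: Uniform bounds

These are the three theorems of [2], with their original numbering. Each holds for all $n\ge0$ and all markets $\mathbf x^n$.

**Theorem 1** *If $\mu$ is uniform, then*

$$\frac{S_n^*}{\hat S_n}\le\binom{n+m-1}{m-1}\le(n+1)^{m-1}. \tag{7}$$

**Theorem 2** *If $\mu$ is Dirichlet$(1/2,\ldots,1/2)$, then*

$$\frac{S_n^*}{\hat S_n}\le\frac{\Gamma(\frac12)\Gamma(n+\frac m2)}{\Gamma(\frac m2)\Gamma(n+\frac12)}<2(n+1)^{\frac{m-1}2}. \tag{8}$$

**Theorem 3** *Let $y^n\in\{1,\ldots,k\}^n$ be arbitrary. If $\mu$ is uniform, then*

$$\frac{S_n^*(\mathbf x^n|y^n)}{\hat S_n(\mathbf x^n|y^n)}\le\prod_{r=1}^k(n_r+1)^{m-1}\le(n+1)^{k(m-1)}. \tag{9}$$

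*If $\mu$ is Dirichlet$(1/2,\ldots,1/2)$, then*

$$\frac{S_n^*(\mathbf x^n|y^n)}{\hat S_n(\mathbf x^n|y^n)}<2^k\prod_{r=1}^k(n_r+1)^{\frac{m-1}2}\le2^k(n+1)^{\frac{k(m-1)}2}. \tag{10}$$

The growth rate of a wealth $S$ over $n\ge1$ days is $\frac1n\log S$, so (10) gives the bound quoted in the abstract.

Theorem 2 rests on two lemmas. The first removes the market from the problem, leaving only $\mathbf b^*$. The second removes $\mathbf b^*$.

**Lemma 1** *If every coordinate of $\mathbf v$ is positive, then*

$$S_n(\mathbf v)\ge S_n^*\Big(\sum_{j=1}^m\frac{(b_j^*)^2}{v_j}\Big)^{-n}. \tag{11}$$

**Proof of Lemma 1:** Put $w_j=(b_j^*)^2/v_j$, so that $b_j^*=\sqrt{v_jw_j}$. By the Cauchy–Schwarz inequality, $(\mathbf b^{*t}\mathbf x_i)^2\le(\mathbf v^t\mathbf x_i)(\mathbf w^t\mathbf x_i)$ for each $i$. Multiplying over $i$ and using (2), we get

$$(S_n^*)^2\le S_n(\mathbf v)\,S_n(\mathbf w)\le S_n(\mathbf v)\,|\mathbf w|^nS_n^*.$$

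Divide by $|\mathbf w|^nS_n^*$. □

**Lemma 2 (Lévy)** *Let $G_1,\ldots,G_m$ be independent Gamma$(1/2)$ variables. For every $\mathbf b\in\mathcal B$, the sum $\sum_jb_j^2/G_j$ has the same distribution as $1/G_1$.*

**Proof of Lemma 2:** For $s\ge0$, writing $g=z^2$ in the Gamma density, let

$$\phi(s)=E\,e^{-s^2/G_1}=\frac2{\sqrt\pi}\int_0^\infty e^{-z^2-s^2/z^2}\,dz.$$

For $s>0$ we may differentiate under the expectation, since $|\partial_s e^{-s^2/g}|\le2/s$ for all $g>0$. The substitution $u=s/z$ then gives

$$\phi'(s)=-\frac4{\sqrt\pi}\int_0^\infty e^{-z^2-s^2/z^2}\,\frac{s\,dz}{z^2}=-\frac4{\sqrt\pi}\int_0^\infty e^{-s^2/u^2-u^2}\,du=-2\phi(s).$$

Since $\phi$ is continuous and $\phi(0)=1$, we have $\phi(s)=e^{-2s}$. By independence,

$$E\exp\Big(-s^2\sum_j\frac{b_j^2}{G_j}\Big)=\prod_j\phi(sb_j)=e^{-2s}=E\exp\Big(-\frac{s^2}{G_1}\Big).$$

Nonnegative random variables with the same Laplace transform have the same distribution. □

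We can now prove the theorems, beginning with the argument of Blum and Kalai [3] for the uniform case.

**Proof of Theorem 1:** Here $\alpha=1$, so the $G_j$ are standard exponential variables. Let $T=\min\{G_j/b_j^*:b_j^*>0\}$. Then $P(T>s)=\prod_je^{-sb_j^*}=e^{-s}$, so $ET^n=n!$. Since $\mathbf G\ge T\mathbf b^*$ coordinatewise, (6) gives

$$(m)_n\,\hat S_n=E\,S_n(\mathbf G)\ge S_n^*\,ET^n=n!\,S_n^*.$$

Finally, $(m)_n/n!=\binom{n+m-1}{m-1}=\prod_{j=1}^{m-1}(1+n/j)\le(n+1)^{m-1}$. □

**Proof of Theorem 2:** Here $\alpha=1/2$. Applying (6), Lemma 1 and Lemma 2 in turn,

$$(\tfrac m2)_n\,\hat S_n=E\,S_n(\mathbf G)\ge S_n^*\,E\Big[\Big(\sum_j\frac{(b_j^*)^2}{G_j}\Big)^{-n}\Big]=S_n^*\,E\,G_1^n=(\tfrac12)_n\,S_n^*. \tag{12}$$

This is the first inequality in (8).

It remains to check that the constant $c_m=(\frac m2)_n/(\frac12)_n$ is less than $2(n+1)^{(m-1)/2}$. For $n=0$ it equals $1$. For $n\ge1$ we have

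$$c_1=1,\qquad c_2^2=\prod_{i=1}^n\frac{(2i)^2}{(2i-1)^2}=4n\prod_{i=2}^n\frac{(2i-2)(2i)}{(2i-1)^2}\le4n,\qquad c_3=2n+1,$$

which settles $m\le3$. The remaining cases follow by induction, because $c_{m+2}/c_m=1+2n/m\le n+1$ for $m\ge2$. □

**Proof of Theorem 3:** By (3) and (5),

$$\frac{S_n^*(\mathbf x^n|y^n)}{\hat S_n(\mathbf x^n|y^n)}=\prod_{r=1}^k\frac{S_{n_r}^*(\mathbf x^{(r)})}{\hat S_{n_r}(\mathbf x^{(r)})}.$$

Apply Theorem 1 or Theorem 2 to each factor, and then use $n_r\le n$. □

This completes the proofs. The rest of the paper is commentary.

### 4.1 Universal data compression

The coding inequality on which the earlier proofs depend is now a corollary. Suppose each $\mathbf x_i$ is a standard basis vector, and that the $j$th basis vector occurs $l_j$ times. Then $S_n(\mathbf v)=\prod_jv_j^{l_j}$, so $E\,S_n(\mathbf G)=\prod_j(\frac12)_{l_j}$, and (12) yields

$$\prod_{j=1}^m\Big(\frac{l_j}n\Big)^{l_j}\le S_n^*\le\frac{\prod_j(\frac12)_{l_j}}{(\frac12)_n}.$$

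The inequality between the outer terms is a rearrangement of Lemma 4 of [2]. It says that the pointwise redundancy of the Krichevsky–Trofimov code is largest on constant sequences.

### 4.2 Discussion

The first inequalities in (7) and (8) cannot be improved. If $\mathbf x_i=(1,0,\ldots,0)^t$ for every $i$, then $S_n^*=1$ and $S_n(\mathbf G)=G_1^n$, and (6) shows that both hold with equality.

The proof also explains the halving of the exponent. For a portfolio $\mathbf b$ with positive coordinates, Lemma 1 reads

$$\frac{S_n(\mathbf b)}{S_n^*}\ge\big(1+\chi^2(\mathbf b^*\|\mathbf b)\big)^{-n},\qquad\chi^2(\mathbf b^*\|\mathbf b)=\sum_j\frac{(b_j^*-b_j)^2}{b_j}.$$

The proof of Theorem 1 never uses the optimality of $\mathbf b^*$. Near an interior point $\mathbf b^*$, it secures a constant fraction of $S_n^*$ only up to distances of order $1/n$. Lemma 1 does use optimality, through (2), and its loss is quadratic in $\mathbf b-\mathbf b^*$. The useful distance therefore grows to order $1/\sqrt n$ in each of the $m-1$ directions.

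Lemma 2 has a familiar interpretation [9]. The time that standard Brownian motion takes to climb a height $b$ is distributed as $b^2/(2G_1)$. Climbing the heights $b_1,\ldots,b_m$ one after another is the same as climbing the height $1$.

## 5 Example

Take the two-stock market used as an illustration in [2], in which $(1,a)^t$ and $(1,1/a)^t$ alternate, with $a>1$ and $n$ even. For $\mathbf b=(b,1-b)^t$, put $u=4b(1-b)$ and $\lambda=(a-1)^2/(4a)$. Then $S_n(\mathbf b)=(1+\lambda u)^{n/2}$, so $\mathbf b^*=(\frac12,\frac12)^t$. The sum in Lemma 1 equals $1/u$, and the lemma gives

$$\frac{S_n(\mathbf b)}{S_n^*}\ge u^n,$$

whatever the value of $a$.

Under the Dirichlet$(1/2,1/2)$ distribution, $b=\sin^2\theta$ with $\theta$ uniform on $[0,\pi/2]$. Hence $u=\sin^22\theta$ has the same distribution as $b$. In this example, the invariance behind Lemma 2 is the well known invariance of the arcsine law under the logistic map $b\mapsto4b(1-b)$. It follows that

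$$\frac{\hat S_n}{S_n^*}\ge\int u^n\,d\mu=\int b^n\,d\mu=\frac{(\frac12)_n}{n!}\ge\frac1{2\sqrt n},$$

in agreement with Theorem 2.

## 6 Conclusion

The bounds of Cover and Ordentlich, with their exact constants, follow from the single inequality $E\,S_n(\mathbf G)\ge S_n^*\,E\,G_1^n$. For the uniform weighting it comes from monotonicity and the law of a minimum of exponential variables. For the Dirichlet$(1/2,\ldots,1/2)$ weighting it comes from the Cauchy–Schwarz inequality and the law of a sum of Lévy variables. In both cases the lower bound has the same mean wherever the best portfolio lies, so there is no worst case to search for.
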